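# Sharp Limits on Bayesian DAG Structure Learning under a Uniform Ordering Prior, with a Counterexample for the Gaussian Cholesky Horseshoe in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order-based Bayesian methods for directed acyclic graphs (DAGs) put a uniform prior on the ordering of the variables, and so weight each graph by its number of topological orderings. We determine the worst-case cost of this choice. The truth is a Gaussian DAG with at most $s\le p$ edges, bounded degree, bounded spectrum, and local partial correlations bounded away from zero, where $s\to\infty$ and $s=o(n)$. Consider order-modular posteriors with bounded in-degree and BIC-type scores that charge $\lambda$ per edge, with $20\log p\le\lambda=o(n)$. They recover the equivalence class when $s\le c\lambda$. When $s\ge C\lambda$, their worst-case number of wrong edges has exact order $(s/\lambda)\log(s/\lambda)$. The same construction defeats the horseshoe prior of Nazari, Arashi and Sadeghkhani under Gaussian errors. For $p\asymp n$ and $n^{\epsilon}\le s=o(n/\log n)$, its median probability skeleton can contain a constant multiple of $s$ false edges, with coefficients bounded away from zero. In the same class, simple tests recover the skeleton from $O(\log p)$ observations.

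## 1 Introduction

Given an ordering of the variables, learning a Gaussian DAG reduces to a sequence of sparse regressions. Many Bayesian procedures therefore draw the ordering uniformly and put a sparsity prior on the regressions. A recent example is the robust DAG-Cholesky horseshoe (R-DACH) of Nazari, Arashi and Sadeghkhani (2026), henceforth NAS. Their Theorems 3.4 and 3.5 assert contraction of the Cholesky factor and exact skeleton recovery when $p\asymp n$ and the truth has $o(n/\log p)$ edges.

We ask how much a posterior of this kind can deliver. A false edge incurs a penalty, but it can also make many more orderings available. We find the exact worst-case exchange rate between these two effects.

### 1.1 Related studies

Order-modular priors underlie order MCMC (Friedman and Koller, 2003) and exact dynamic programming (Koivisto and Sood, 2004). Their bias towards graphs with many orderings has been known from the start. It motivated the corrections of Eaton and Murphy (2007) and Ellis and Wong (2008), and the partition sampler of Kuipers and Moffa (2017), who note that the average multiplicity is exponential. For fixed $p$, the bias does not affect consistency.

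High-dimensional consistency is known for a given ordering (Cao et al., 2019) and for priors on equivalence classes (Zhou and Chang, 2023). The closest result is that of Chang et al. (2024), who show that the multiplicity of orderings is negligible for an equal-variance score. There the likelihood itself separates the orderings. We treat unrestricted variances.

Our example uses depth-robust graphs from circuit complexity (Erdős et al., 1975; Schnitger, 1983). Our upper bound uses the chain polytope of Stanley (1986).

### 1.2 The gap and our contributions

To our knowledge, this literature leaves three questions open.

- **(G1)** How many errors can the ordering prior cause?
- **(G2)** Do they survive posterior averaging?
- **(G3)** Do they occur under continuous shrinkage with a learned global scale?

We answer them for the bounded-degree, locally faithful Gaussian models of Section 3.1.

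1. For edge-indicator priors with edge price $\lambda$, under the growth conditions (B3), the posterior makes $O\{(s/\lambda)\log(2+s/\lambda)\}$ errors (Theorem 3.8).
2. For $s\ge C\lambda$ this order is attained, both by posterior draws and by the median probability skeleton (Theorem 3.9). Thus a logarithmic price guarantees exact recovery for only logarithmically many edges.
3. For the prior of NAS with Gaussian errors, $p\asymp n$ and $(\log n)^C\le s=o(n/\log n)$, the median skeleton can contain $cs\log s/\log n$ false edges (Theorem 3.10). The true DAG is alone in its equivalence class, so ambiguous edge directions are not the cause.

### 1.3 Organization

Section 2 defines the posteriors. Section 3 proves the supporting lemmas and then the theorems. Section 4 gives a finite-sample example, and Section 5 discusses the scope of the results.

## 2 Two Order-Based Models

The rows of $Y\in\mathbb R^{n\times p}$ are independent copies of $y\sim\mathcal N(0,\Sigma_0)$, and $Y_j$ is the $j$th column. For an ordering $\sigma$, write $i\prec j$ if $i$ comes before $j$, and $\mathrm{pre}(j)$ for the predecessors of $j$. Write $G\sqsubset\sigma$ if all edges of the DAG $G$ point forward. Its skeleton is $E(G)$ and its number of edges is $|G|$.

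### 2.1 Prior with edge indicators

Draw $\sigma$ uniformly. Then draw $G\sqsubset\sigma$, with in-degree at most a constant $\Delta$, with probability proportional to $q^{|G|}$. We consider posteriors
$$
\Pi(\sigma,G\mid Y)\propto 1\{G\sqsubset\sigma\}\,\mathcal S(G),\qquad
\log \mathcal S(G)=\sum_j\big\{\hat\ell_j(\mathrm{pa}_G(j))+R_j(\mathrm{pa}_G(j))\big\}-\lambda|G|. \tag{1}
$$
Here $\hat\ell_j(S)$ is the maximised Gaussian log-likelihood for regressing $Y_j$ on $Y_S$. The *edge price* is $\lambda=\frac12\log n+\log(1/q)$, and $R_j(S)$ is a bounded remainder. BIC has $R_j=0$, and the remainder accommodates the usual conjugate scores.

### 2.2 The Cholesky horseshoe prior

Following NAS, draw $\sigma$ uniformly and write $\Omega=L^\top D^{-1}L$, with $L$ unit triangular in that ordering. We index $L$ by the original variable labels. The variances $d_j$ are independent $\mathrm{IG}(\alpha_d/2,\beta_d/2)$ with fixed parameters. Given $\tau\sim C^+(0,\tau_0)$, the free entries of $L$ are independent with horseshoe density $\pi_\tau$. We allow $n^{-2}\le\tau_0\le1$, which covers both choices in NAS. The likelihood is Gaussian until Corollary 3.12.

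The density $\pi_\tau$ is symmetric and unimodal. Together with Theorem 1 of Carvalho et al. (2010), this gives
$$
\pi_\tau(x)\le\min\{C\tau/x^2,\ 1/|x|\},\qquad \pi_\tau(x)\ge c\tau/x^2\quad\text{for }|x|\ge\tau. \tag{2}
$$
A draw *includes* $\{i,j\}$ if $\max(|L_{ij}|,|L_{ji}|)>\zeta_n$, where $\zeta_n$ is a threshold.

In either model, the *median skeleton* $\widehat E$ consists of the pairs with posterior inclusion probability above $1/2$.

## 3 Asymptotic Results

### 3.1 Assumptions and notation

The true DAG $G_0$ has skeleton $E_0$, with $s_0$ edges, and $A$ is its set of non-isolated vertices. A *triple* is a path $i-v-j$ whose ends are non-adjacent. It is a *collider* if $i\to v\leftarrow j$. Two DAGs are Markov equivalent exactly when they have the same skeleton and colliders (Verma and Pearl, 1990).

For constants $\Delta,\kappa,\rho$, let $\mathcal M(s)$ be the class of truths satisfying the following conditions.

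- **(B1)** The law of $y$ is Markov to $G_0$, which has at most $s$ edges and degree at most $\Delta$. The spectrum of $\Sigma_0$ lies in $[1/\kappa,\kappa]$.
- **(B2)** For $i,j\notin S$, we have $|\mathrm{corr}(y_i,y_j\mid y_S)|\ge\rho$ in each of three cases: $i,j$ are adjacent; $i-v-j$ is a collider and $v\in S$; or $i-v-j$ is a non-collider triple and $v\notin S$.

Condition (B2) is a quantitative form of adjacency and orientation faithfulness (Ramsey et al., 2006). Under it, thresholding at $\rho/2$ the sample partial correlations with $|S|\le\Delta$ recovers the skeleton and the colliders with high probability once $n\ge C\log p$.

For the posterior (1) we also assume:

- **(B3)** $s\to\infty$, $s\le p$, $s=o(n)$ and $20\log p\le\lambda=o(n)$. For a constant $R$, $\max_{j,|S|\le\Delta}|R_j(S)|\le R$ with probability tending to one, uniformly over $\mathcal M(s)$.

Constants $c,C>0$ depend only on the fixed parameters and may change between lines. Posterior probabilities converge in probability under the truth. The true density is $p_0$ and its expectation is $\mathbb E_0$.

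For $i\prec j$, call $\{i,j\}$ a *strong pair*, and $i$ a *strong parent* of $j$, if
$$|\mathrm{corr}(y_i,y_j\mid y_{\mathrm{pre}(j)\setminus i})|\ge\rho.$$
Let $\mathcal H(\sigma)$ be the set of strong pairs, and put $f(\sigma)=|\mathcal H(\sigma)\setminus E_0|$. Let $G_\sigma$ be $E_0$ oriented by $\sigma$. A triple is *flipped* if it is a collider in exactly one of $G_0$ and $G_\sigma$. We use three facts repeatedly.

- All strong pairs lie in $A$, and $E_0\subseteq\mathcal H(\sigma)$.
- The ends of a flipped triple form a strong pair. Indeed, the middle vertex is conditioned on exactly when the triple is a non-collider in $G_\sigma$, so (B2) applies.
- In the regression of $y_j$ on its predecessors, each strong parent has coefficient at least $\rho/\kappa$ in magnitude. The coefficient vector has norm at most $\kappa$, so $j$ has at most $\kappa^4/\rho^2$ strong parents.

### 3.2 Supporting lemmas on orderings

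The first lemma bounds the number of orderings that $m$ extra edges can make available.

**Lemma 3.1.** *Assume (B1)–(B2). Let $N_{\rm eq}$ be the number of orderings that flip no triple. For every $m\ge1$,*
$$\#\{\sigma:f(\sigma)\le m\}\le 2^s(9\Delta^3m)^{2s}N_{\rm eq}.$$

*Proof.* Work on $A$, and fix $H=G_\sigma$ with $f(\sigma)\le m$. Let $W$ be the set of ends of flipped triples, so $|W|\le2m$. Choose $G$ equivalent to $G_0$ with as few edges as possible oriented differently from $H$. Call those edges *red*.

An edge $v\to u$ is *covered* if $\mathrm{pa}(u)=\mathrm{pa}(v)\cup\{v\}$. Reversing a covered edge gives an equivalent DAG (Chickering, 1995). Hence no red edge is covered in $G$.

A *cluster* is the vertex set of a nontrivial component of the red graph on $A\setminus W$. Outside $W$, an edge can be red only if its ends lie in one cluster.

*(i) The clusters have few sinks.* Let $v$ be a sink of $H$ restricted to a cluster $K$. It has a red edge in $K$, and hence a $G$-child in $K$. Let $u$ be the first such child in a topological ordering of $G$. Then $u\to v$ in $H$. Suppose that neither $u$ nor $v$ has a neighbour in $W$.

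If $z\in\mathrm{pa}_G(v)$, then $z\to v$ also in $H$, either because $v$ is a sink or because $z\notin K$. The path $z-v-u$ cannot be a flipped triple. So $z$ and $u$ are adjacent, and acyclicity gives $z\to u$ in $G$.

If $z\in\mathrm{pa}_G(u)\setminus\{v\}$, the path $z-u-v$ likewise forces $z$ and $v$ to be adjacent. Were $v\to z$ in $G$, the choice of $u$ would give $z\notin K$, and $H$ would contain the cycle $v\to z\to u\to v$. So $z\to v$ in $G$.

Thus the red edge $v\to u$ is covered, a contradiction. Every sink is therefore within distance two of $W$. There are at most $\Delta^2|W|$ sinks in all, and at most that many clusters.

*(ii) Few directed paths of $H$ cover the clusters.* The DAGs $G-W$ and $H-W$ are equivalent. In their essential graph, red edges are undirected and collider edges are directed. An essential graph has no partially directed cycle (Andersson et al., 1997), so no collider of $H$ lies inside a cluster.

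Map each non-sink of $K$ to its $\sigma$-first $H$-child in $K$. If two vertices had the same image, they would be adjacent, and one would be an earlier child of the other. So the map is injective. It partitions $K$ into directed paths, one for each sink.

*(iii) Clusters have few entrances.* Let $z\notin W\cup K$ be a parent of $x\in K$, necessarily in both graphs. Let $x-x'$ be a red edge in $K$. One graph has $z\to x\leftarrow x'$ and the other has $z\to x\to x'$. Hence $z$ and $x'$ are adjacent, and $z\to x'$ in both graphs. So $z$ is a parent of all of $K$, and each cluster has at most $\Delta$ such vertices.

*(iv) Comparison of volumes.* Delete $W$ and the clusters from a directed path of $G$. Each remaining segment is a directed path of $H$. Each segment but the last is followed by a vertex of $W$ or ends at a vertex counted in (iii). The original path is therefore covered by at most
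$$1+(2+\Delta^2+\Delta^3)|W|\le9\Delta^3m$$
directed paths of $H$.

Let $\mathcal C(G)$ be the set of nonnegative vectors indexed by $A$ whose sum along every directed path is at most one. Its volume is the fraction of orderings compatible with $G$ (Stanley, 1986). We have shown that $\mathcal C(H)\subseteq9\Delta^3m\,\mathcal C(G)$. Since $|A|\le2s$, at most $(9\Delta^3m)^{2s}N_{\rm eq}$ orderings are compatible with $H$. There are at most $2^s$ choices of $H$. ∎

The next lemma is a variant of the theorem of Schnitger (1983). We include a proof because we must delete most of the vertices. The multiscale comparison in it follows an idea used for maximum acyclic subgraph (Charikar et al., 2007; Guruswami et al., 2008).

**Lemma 3.2.** *There are absolute constants $\Delta_1,c_1>0$ with the following property. For every large $k$ there is a DAG $\Gamma$ on $k$ vertices, of degree at most $\Delta_1$, in which every set of at least $k/8$ vertices contains a directed path on $D_k=\lceil k^{c_1}\rceil$ vertices.*

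*Proof.* First take as vertices the $k_m=m2^{24m}$ tuples $\alpha=(j,\xi_0,\ldots,\xi_{23})$, with $1\le j\le m$ and $\xi_i\in\{0,1\}^m$. The string $\mathrm{tl}(\alpha)$ is $\xi_0$ with bit $j$ set to $0$. For $1\le i\le23$, the string $\mathrm{hd}_i(\alpha)$ consists of the first $j-1$ bits of $\xi_0$, then a $1$, then the last $m-j$ bits of $\xi_i$. Every fibre of these maps has size at most $M=2k_m/2^m$.

Put $\eta=1/1152$. There is a bipartite graph on $M+M$ vertices, of degree at most $2/\eta^2$, with an edge between any two opposite sets of size at least $\eta M$. Indeed, a union of $2/\eta^2$ random perfect matchings fails with probability at most $4^Me^{-2M}<1$.

For each $x$ and $i$, put an induced subgraph of this graph between $\mathrm{hd}_i^{-1}(x)$ and $\mathrm{tl}^{-1}(x)$, directed towards the latter. Degrees are bounded. The result is acyclic because $\mathrm{tl}$ increases lexicographically along edges.

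Let the longest path in a vertex set $U$ have $D$ vertices. Let $\mathrm{dep}(\alpha)$ count the vertices of a longest path in $U$ ending at $\alpha$. Let $g(x)$ be the least value such that at least $\eta M$ members of $U\cap\mathrm{tl}^{-1}(x)$ have depth at most that value. Set $g(x)=D+1$ if there is none.

Fewer than $\eta M$ members of $U\cap\mathrm{tl}^{-1}(x)$ have depth below $g(x)$. Depth increases along edges, so fewer than $\eta M$ members of $U\cap\mathrm{hd}_i^{-1}(x)$ have depth at least $g(x)$. Hence all but $24\eta M2^m=k_m/24$ members of $U$ satisfy
$$g(\mathrm{tl}(\alpha))<\min_i g(\mathrm{hd}_i(\alpha)). \tag{3}$$

Draw $\alpha$ uniformly, and condition on $j$ and the common prefix. The 24 values in (3) are then independent, the first with some law $P$ and the others with a common law $P'$. So (3) has conditional probability at most $1/24+\mathrm{TV}(P,P')$. For a uniform string $\xi$, Pinsker's inequality and the chain rule for mutual information give
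$$\frac m2\,\mathbb E\,\mathrm{TV}(P,P')^2\le\sum_j I\big(g(\xi);\text{bit }j\mid\text{earlier bits}\big)\le\log(D+1).$$
Therefore $|U|/k_m\le1/12+\sqrt{2\log(D+1)/m}$. If $|U|\ge k_m/10$, then $\log(D+1)\ge m/7200$.

For general $k$, take $m=\lfloor(\log_2k)/50\rfloor$. Use disjoint copies of this graph and at most $\sqrt k$ isolated vertices. A set of size $k/8$ occupies at least a tenth of some copy. ∎

**The construction.** Given a large $k$ and $\lambda\ge\log k$, put $h=\lceil192\lambda/(c_1\log k)\rceil$. Build $G_0$ from $\Gamma$ as follows.

1. Each vertex $\alpha$ becomes a *spine*, a directed path on $h$ vertices ending at $u_\alpha$.
2. The spine is followed by a *valve*, made of two paths:
$$u_\alpha\to v_\alpha\to w_\alpha\to o_\alpha,\qquad u_\alpha\to v'_\alpha\to w'_\alpha\to o_\alpha.$$
3. Each edge $\alpha'\to\alpha$ becomes a *link*. This is a two-edge path from $o_{\alpha'}$, through a new link vertex, to the first vertex of spine $\alpha$.
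4. Each spine vertex and link vertex receives $801$ *private parents* of degree one.

All noise variances equal one. All edges have weight $\theta$, except that $w'_\alpha\to o_\alpha$ has weight $-\theta$. The degree is at most an absolute constant $\Delta_*$. We set $\theta=\frac14(10\Delta_*)^{-4}$ and $\rho_*=\theta^3/4$. Every component contains a cycle of the skeleton, so
$$|A|\le s_0\le Ckh\le C_*k\lambda/\log k \tag{4}$$
for an absolute $C_*\ge1$. Add isolated vertices to reach dimension $p$. The $k$ non-edges $\{w_\alpha,w'_\alpha\}$ are called *marked*.

Define a second DAG $G^*$ by changing only the valves. In $G^*$, the vertex $o_\alpha$ is a source. Each of $v_\alpha,v'_\alpha,w_\alpha,w'_\alpha$ has as parents $u_\alpha$, $o_\alpha$ and the earlier vertices in this list. Thus $|G^*|=s_0+8k$.

**Lemma 3.3.** *This model satisfies (B1)–(B2) with constants $(\Delta_*,2,\rho_*)$, and the absolute row sums of $\Sigma_0-I$ are at most $1/4$. It is also Markov to $G^*$. No other DAG is equivalent to $G_0$. Finally, if $z$ is a private parent of $u_\alpha$ and $S$ avoids $z,u_\alpha,v_\alpha,w_\alpha$, then*
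$$|\mathrm{corr}(y_z,y_{w_\alpha}\mid y_S)|\ge\rho_*. \tag{5}$$

*Proof.* Let $B$ be the signed adjacency matrix, and put $\Sigma(x)=(I-xB)^{-1}(I-xB^\top)^{-1}$. For complex $|x|\le1/(10\Delta_*)$, the matrix $\Sigma(x)-I$ has spectral norm and absolute row sums at most $1/4$. On this disc, the conditional covariance
$$\Sigma_{ij}-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Sj}$$
is analytic and bounded by one.

Expand it in Neumann series. The coefficient of $x^m$ is a sum over walks of length $m$ from $i$ to $j$. Each term depends only on the edges traversed and on which visited vertices lie in $S$. If the shortest path is unique and has length $m$, all lower coefficients vanish, and the $m$th is the same as for that path alone.

The skeleton has no cycle of length three or four. So in every case of (B2) and (5), the shortest path is unique and has length $m\le3$. For that path alone, the conditional covariance is $\pm x^m$, or $\pm x^2/(1+2x^2)$ for a collider. At $x=\theta$, Cauchy's estimate bounds all higher terms together by $\theta^m/2$. Conditional variances are at most $5/4$, so the partial correlation has magnitude at least $0.4\theta^3>\rho_*$.

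The two paths of a valve cancel, so the conditional law of $y_{o_\alpha}$ given $y_{u_\alpha}$ does not depend on $y_{u_\alpha}$. Refactorising the conditional density of each valve gives the Markov property for $G^*$.

In a triangle-free DAG, a covered edge must run from a source to a vertex with one parent. There is no such edge in $G_0$. Equivalent DAGs are connected by covered reversals (Chickering, 1995), so $G_0$ is alone in its class. ∎

Call valve $\alpha$ *closed* in $\sigma$ if $w_\alpha,w'_\alpha\prec o_\alpha$. Otherwise its marked pair is strong, since it forms the ends of a flipped triple. Let $\mathcal B$ be the set of orderings with more than $k/4$ closed valves, and let $\mathcal O=\{\sigma:G^*\sqsubset\sigma\}$.

**Lemma 3.4.** *Let $\rho\le\rho_*$. For $k$ above an absolute constant, $p!/|\mathcal O|\le(Ch)^{kh}$, and*
$$\sum_\sigma e^{-\lambda f(\sigma)/4}\le e^{2k\lambda}|\mathcal O|,\qquad \sum_{\sigma\in\mathcal B}e^{-\lambda f(\sigma)/4}\le e^{-10k\lambda}|\mathcal O|.$$

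*Proof.* Generate a uniform ordering from independent uniform labels in $[0,1]$. Require four groups to fall in successive quarters: private parents and the $o_\alpha$; link vertices; spines; and the inner valve vertices. Require also that each spine and each valve be ordered as in $G^*$. This event implies $\sigma\in\mathcal O$. Its probability is $4^{-|A|}(24\,h!)^{-k}\ge(Ch)^{-kh}$.

A *fault* of $\alpha$ is a reversed edge in its spine, a reversed edge in a link entering its spine, or the relation $w_\alpha\prec u_\alpha$. Let $r(\sigma)$ be the total number of faults. We claim that
$$f(\sigma)\ge800\,r(\sigma). \tag{6}$$
A reversed spine or link edge flips 801 colliders at its head. If $w_\alpha\prec u_\alpha$, there are three cases.

- Some private parent of $u_\alpha$ follows $u_\alpha$. This flips its 800 colliders with the other private parents.
- All private parents $z$ precede $u_\alpha$, and so does $v_\alpha$. Then all triples $z-u_\alpha-v_\alpha$ flip.
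- All private parents $z$ precede $u_\alpha$, and $v_\alpha$ follows it. Then all pairs $\{z,w_\alpha\}$ are strong by (5).

Distinct faults give distinct pairs, which proves (6).

There are at most $2^{kh}$ possible sets of reversed spine edges. With $r$ faults, this set cuts the spines into at most $k+r$ runs, of lengths $m_i$ summing to $kh$. By convexity of $x\log x$, the probability that all runs are increasing is
$$\prod_i\frac1{m_i!}\le\prod_i\Big(\frac e{m_i}\Big)^{m_i}\le\Big(\frac{e(1+r/k)}h\Big)^{kh}\le\Big(\frac eh\Big)^{kh}e^{rh}. \tag{7}$$
So at most $C^{kh}e^{rh}|\mathcal O|$ orderings have $r$ faults.

Now let $\sigma\in\mathcal B$ have $r\le k/16$. At least $3k/16$ vertices of $\Gamma$ have a closed valve and no fault. Apply Lemma 3.2 repeatedly to extract from them $\lceil k/(16D_k)\rceil$ disjoint paths on $D_k$ vertices.

If $\alpha'\to\alpha$ lies on such a path, then $u_{\alpha'}\prec w_{\alpha'}\prec o_{\alpha'}$, and $o_{\alpha'}$ precedes spine $\alpha$. Each path therefore joins $D_k$ whole spines into one increasing run. This multiplies the second product in (7) by $D_k^{-D_kh}$.

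There are at most $(\Delta_1+2)^k$ systems of disjoint paths. So the number of these orderings is at most
$$C^{kh}D_k^{-kh/16}|\mathcal O|\le C^{kh}e^{-12k\lambda}|\mathcal O|.$$

For large $k$, we have $h\le\lambda$ and $C^{kh}\le e^{k\lambda}$. By (6), the two sums in the lemma, divided by $|\mathcal O|$, are at most
$$e^{k\lambda}\sum_{r\ge0}e^{-199\lambda r}\qquad\text{and}\qquad e^{k\lambda}\Big(e^{-12k\lambda}+\sum_{r>k/16}e^{-199\lambda r}\Big).$$
Both claims follow. ∎

### 3.3 Supporting lemmas on likelihoods

For $G\sqsubset\sigma$, put $a=|E(G)\setminus E_0|$ and $b=|\mathcal H(\sigma)\setminus E(G)|$. Then
$$a+b\ge\max\{f(\sigma),\,|E(G)\,\triangle\,E_0|\}. \tag{8}$$
At most $3^sp^{2a}$ DAGs have a given value of $a$.

**Lemma 3.5.** *Assume (B1)–(B3). With probability tending to one, the following hold for all DAGs of in-degree at most $\Delta$.*

*(a) If $G\sqsubset\sigma$, then $\mathcal S(G)/\mathcal S(G_0)\le\exp\{Cs-\lambda(a+b)/2-cnb\}$.*

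*(b) If the truth is Markov to $G$ and all edges of $G$ lie in $A$, then $\mathcal S(G)/\mathcal S(G_0)\ge\exp\{-Cs-\lambda(|G|-s_0)\}$.*

*Proof.* For each $G$, fix one compatible ordering that maximises $b$. It suffices to prove (a) for that ordering. Let $V$ be the set of vertices that are non-isolated in $G$ or $G_0$, so $|V|\le2s+2a$. The other vertices cancel from the ratio.

Let $\ell_j$ be the true log-density of $Y_j$ given its predecessors. Since $V\supseteq A$,
$$\sum_{j\in V}\ell_j=\log p_0(Y_V)\le\sum_{j\in V}\hat\ell_j(\mathrm{pa}_{G_0}(j)). \tag{9}$$
Adding the true conditional mean of $Y_j$ as a further regressor shows that
$$\hat\ell_j(\mathrm{pa}_G(j))-\ell_j\le Z_j:=\frac{Q'}2+\frac n2\Big(\frac Qn-1-\log\frac Qn\Big).$$
Here, given the predecessors, $Q'\sim\chi^2_m$ and $Q\sim\chi^2_{n-m}$ are independent, with $m\le\Delta+1$. Thus $Z_j\ge0$. The gamma integral and Stirling's formula show that the conditional mean of $e^{Z_j/4}$ is bounded.

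Successive conditioning gives $\mathbb E_0\exp(\sum_{V}Z_j/4)\le C^{s+a}$. By Markov's inequality and a union bound, with probability at least $1-2e^{-s}$,
$$\sum_{j\in V}Z_j\le C(s+a)+8a\log p\quad\text{for all }G. \tag{10}$$

Since $s+\log p=o(n)$, the sample covariances on all sets $A\cup T$ with $|T|\le\Delta+1$ are uniformly consistent in operator norm. If $\mathrm{pa}_G(j)$ omits a strong parent, its population residual variance is at least $(1-\rho^2)^{-1}$ times the variance given all predecessors. Hence $\hat\ell_j(\mathrm{pa}_G(j))-\ell_j\le-\rho^2n/3$ for all such $j$, with probability tending to one. There are at least $cb$ such vertices.

Combining this with (9), (10) and $|G|-s_0\ge a-b$ gives
$$\log\frac{\mathcal S(G)}{\mathcal S(G_0)}\le C(s+a)+8a\log p-\lambda(a-b)-cnb.$$
Condition (B3) now yields (a).

For (b), the maximised log-likelihood of $G$ on $A$ is at least $\log p_0(Y_A)$. By (10), that of $G_0$ is at most $\log p_0(Y_A)+Cs$. ∎

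The next two lemmas concern the horseshoe. In both, $p\asymp n$ and $\log n\le s=o(n/\log n)$. Put
$$t=\frac{\log n}{\sqrt n},\qquad \tau_*=\frac{s}{p^2\sqrt n},\qquad \lambda=\log\frac{\sqrt n}{\tau_*}\asymp\log n. \tag{11}$$
The truth is the constructed model for this $\lambda$, with $s_0\le s$ and $\rho=\rho_*$.

Let $\mathcal E$ be the event that every entry of $Y^\top Y/n-\Sigma_0$ has magnitude at most $t$. Its probability tends to one. Given $\sigma$, let $\mathcal E_j$ be the same event restricted to $\mathrm{pre}(j)\cup\{j\}$.

Write $X=Y_{\mathrm{pre}(j)}$. Let $\gamma^0$ and $d^0$ be the population coefficients and residual variance of $y_j$ given its predecessors. By Lemma 3.3, inverses of principal submatrices of $\Sigma_0$ have absolute row sums at most $4/3$. Also $\|\gamma^0\|_1\le1/3$ and $3/4\le d^0\le5/4$.

**Lemma 3.6.** *Fix $\sigma,j,X$ and any $\tau>0$. Draw $(\gamma,d)$ from the prior given $\tau$, and set $Y_j=X\gamma+\sqrt d\,\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$. The probability that $\mathcal E_j$ holds and*
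$$\|\gamma-\gamma^0\|_1\le1,\qquad\|\gamma-\gamma^0\|_\infty\le12t,\qquad|d-d^0|\le Ct \tag{12}$$
*fails is at most $\delta=e^{-c\log^2n}$.*

*Proof.* We may assume that $X$ satisfies its part of $\mathcal E_j$. Put $v=\gamma-\gamma^0$ and $r=Y_j-X\gamma^0=Xv+\sqrt d\,\varepsilon$. On $\mathcal E_j$,
$$\|X^\top r\|_\infty\le2nt,\qquad\big|\|r\|^2-nd^0\big|\le2nt.$$
Outside an event of probability $e^{-c\log^2n}$,
$$\|X^\top\varepsilon\|_\infty\le nt,\qquad\big|\|\varepsilon\|^2-n\big|\le nt,\qquad|\varepsilon^\top Xv|\le t\sqrt n\,\|Xv\|.$$
Then $\|r\|^2=(1+O(t))(\|Xv\|^2+nd)$. It follows that $d\le2$ and $\|X^\top Xv\|_\infty\le4nt$. Hence $\|v\|_\infty\le6t(1+\|v\|_1)$. If $\|v\|_1\le1$, then $\|Xv\|^2\le4nt$, and (12) follows.

If $\|v\|_1>1$, then $\|v\|_\infty\le12t\|v\|_1$. Let $J=\{i:|\gamma^0_i|\le100t\}$, whose complement has at most $1/(300t)$ elements. We obtain
$$\|\gamma_J\|_1\ge0.96\|v\|_1-\tfrac13\ge\tfrac12\|v\|_1,\qquad\|\gamma_J\|_\infty\le112t\|v\|_1.$$
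So the standard horseshoe variables $\xi_i=\gamma_i/\tau$, $i\in J$, satisfy
$$\sum_i|\xi_i|\ge T\max_i|\xi_i|>0,\qquad T=1/(224t).$$

This requires $|J|\ge T$. Put $x_m=2^m|J|/\sqrt T$. By (2), the maximum is below $x_0$ with probability at most $e^{-c\sqrt T}$. If it lies in $[x_m,2x_m)$, then $\sum_i\min\{|\xi_i|/(2x_m),1\}\ge T/2$.

This sum has independent terms in $[0,1]$ and mean $\mu_m\le C\sqrt T(m+\log n)2^{-m}$. Chernoff's bound gives probability at most $(2e\mu_m/T)^{T/2}$. These bounds sum to at most $e^{-\sqrt T}$, and $\sqrt T\gg\log^2n$. ∎

Integrating $\mathcal N(x;0,dI_n)$ over the prior of $d$ gives a density
$$\varphi(x)\propto(\beta_d+\|x\|^2)^{-(n+\alpha_d)/2}.$$
We compare marginal likelihoods with
$$\Phi=n^{-|A|/2}e^{-\lambda s_0}\,p_0(Y_A)\prod_{j\notin A}\varphi(Y_j),$$
which does not depend on the ordering. Let $M_\sigma$ be the marginal likelihood given $\sigma$. Let $M'_\sigma$ be the contribution to it from parameters with $\|\gamma-\gamma^0\|_\infty>12t$ at $k/10$ or more vertices of $A$.

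**Lemma 3.7.** *For every $\sigma$,*
$$\mathbb E_0[1_{\mathcal E}M_\sigma/\Phi]\le e^{Cs\log\log n-\lambda f(\sigma)},\qquad \mathbb E_0[1_{\mathcal E}M'_\sigma/\Phi]\le e^{Cs\log\log n-ck\log^2n}.$$
*On $\mathcal E$, every $\sigma\in\mathcal O$ satisfies $M_\sigma/\Phi\ge e^{-Cs-8k\lambda}$.*

*Proof.* Given $\tau$, the marginal likelihood is $\prod_jm_j$, where $m_j=\int\varphi(Y_j-X\gamma)\prod_i\pi_\tau(\gamma_i)\,d\gamma$. We bound the factors conditionally on their predecessors.

*(i) Vertices in $A$.* Let $j$ have $s_j$ strong parents, and put $\bar\tau=\min\{1,\max(\tau,\tau_*)\}$. The conditional mean of $1_{\mathcal E_j}m_j/p_0(Y_j\mid X)$ is the prior predictive probability of $\mathcal E_j$. By Lemma 3.6, it is at most $\delta$ plus the prior mass of (12). Since $s_j$ is bounded, (2) bounds this total by
$$Ct\,(C\bar\tau t)^{s_j}. \tag{13}$$

*(ii) Isolated vertices.* Here $\gamma^0=0$. Restricting $d$ to $[1,1+1/n]$ shows that $\mathcal N(x;0,I_n)\le Cn\varphi(x)$. So coefficients violating (12) contribute at most $Cn\delta$ to the conditional mean of $1_{\mathcal E_j}m_j/\varphi(Y_j)$. The remaining coefficients satisfy $\|X\gamma\|^2\le16nt\|\gamma\|_1=o(n)$.

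Differentiation bounds the Laplacian of $\varphi$:
$$\nabla^2\varphi(x)\le\frac{(n+\alpha_d)(\alpha_d+2)}{\beta_d+\|x\|^2}\,\varphi(x)\le C\varphi(x)\quad\text{for }\|x\|^2\ge n/4.$$
Let $\|x\|^2\ge n/2$, and let $\bar\varphi(u)$ be the average of $\varphi$ over the sphere of radius $u=o(\sqrt n)$ about $x$. The divergence theorem gives $\bar\varphi'(u)\le(Cu/n)\sup_{u'\le u}\bar\varphi(u')$. Hence $\bar\varphi(u)\le\varphi(x)e^{Cu^2/n}$.

Both $\varphi$ and the true law of $Y_j$ are rotation invariant, so we may average over the direction of $X\gamma$. The conditional mean of $1_{\mathcal E_j}m_j/\varphi(Y_j)$ is therefore at most
$$\psi^{|\mathrm{pre}(j)|}+Cn\delta,\qquad \psi=\int_{|x|\le12t}e^{Ct|x|}\pi_\tau(x)\,dx.$$
By (2),
$$\psi\le1-c\min(\tau/t,1)+Ct\min\{t,\ \tau\log(2+t/\tau)\}.$$

For $\tau<\tau_*$, the product of these bounds over isolated vertices is at most $2\exp(Cp^2t\tau_*\log n)\le e^{Cs}$. For $\tau=x\tau_*$ with $x\ge1$, we have $\psi\le1-c\min(\tau/t,1)$. At least $p/3$ isolated vertices have at least $p/3$ predecessors, so the product is then at most
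$$2\exp\{-c\min(xs/\log n,\ p)\}.$$

*(iii) Upper bounds.* We have $\sum_js_j=s_0+f(\sigma)\le Cs$ and $\tau_*t=e^{-\lambda}\log n$. Also $\bar\tau/\tau_*\le n^3$. Since $s\log n=o(p)$,
$$\sup_{x\ge1}\ \min(x,n^3)^{Cs}\exp\{-c\min(xs/\log n,p)\}\le e^{C's\log\log n}.$$
Successive conditioning gives the first bound for each $\tau$, and we then integrate over $\tau$.

For the second bound, choose $\lceil k/10\rceil$ offending vertices, in at most $2^{2s}$ ways. At each of them, Lemma 3.6 replaces (13), which is at least $n^{-C}$, by $\delta$.

*(iv) Lower bound.* Restrict to $\tau\in[\tau_*,2\tau_*]$, which has prior mass at least $n^{-C}\ge e^{-Cs}$. For $\sigma\in\mathcal O$, the vector $\gamma^0$ is supported on the parents of $j$ in $G^*$. Let $s_j^*$ be their number.

Let $\mu$ be the product law under which $v=\gamma-\gamma^0$ is uniform on $[-n^{-1/2},n^{-1/2}]$ at these parents. At the other coordinates, $\mu$ is the prior conditioned on that interval. By (2), the prior dominates $(ce^{-\lambda})^{s_j^*}e^{-Cs/p}\mu$. Moreover,
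$$\mathbb E_\mu v=0,\qquad \mathbb E_\mu\|Xv\|^2\le C(s_j^*+s/p).$$

On $\mathcal E$, the residual $r=Y_j-X\gamma^0$ satisfies $n/2\le\|r\|^2\le2n$. As a function of $\|x\|^2$, $\log\varphi(x)$ is convex, with bounded slope at $\|r\|^2$. Jensen's inequality gives
$$m_j\ge(ce^{-\lambda})^{s_j^*}e^{-Cs/p}\varphi(r).$$
For $j\notin A$, we have $r=Y_j$. For $j\in A$, integrating $d$ within $n^{-1/2}$ of its maximiser $\|r\|^2/n$ gives $\varphi(r)\ge cn^{-1/2}p_0(Y_j\mid X)$. Multiply over $j$ and use $\sum_js_j^*=s_0+8k$. ∎

### 3.4 Main theorems

We begin with the guarantee that holds throughout the class.

**Theorem 3.8.** *Assume (B3). For every sequence of truths in $\mathcal M(s)$, the posterior (1) satisfies*
$$\Pi\Big(|E(G)\,\triangle\,E_0|>C\,\frac s\lambda\log\Big(2+\frac s\lambda\Big)\ \Big|\ Y\Big)\to0.$$
*If $s\le c\lambda$, the posterior probability of the equivalence class of $G_0$ tends to one.*

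*Proof.* By Lemma 3.5(b), the normalising constant is at least $N_{\rm eq}e^{-Cs}\mathcal S(G_0)$. For $m\ge1$, Lemmas 3.1 and 3.5(a), together with (8), give
$$\Pi(a+b=m\mid Y)\le(Cm)^{2s}(m+1)p^{2m}e^{-\lambda m/2}\le(Cm)^{2s}e^{-\lambda m/4}.$$
Put $m_0=C'(s/\lambda)\log(2+s/\lambda)$ with $C'$ large. For $m\ge\max(m_0,1)$, the bound is at most $e^{-\lambda m/8}$. These terms sum to $o(1)$, and (8) gives the first claim.

If $s\le c\lambda$, then $m_0<1$. When $a+b=0$, the skeleton is $E_0$ and no triple is flipped, so $G$ is equivalent to $G_0$. ∎

The next result shows that neither conclusion can be improved beyond constants.

**Theorem 3.9.** *Let $\Delta\ge\Delta_*$, $\kappa\ge2$ and $\rho\le\rho_*$. Assume (B3) and $s\ge C\lambda$, with $C$ large enough. There are truths in $\mathcal M(s)$, each alone in its equivalence class, for which the posterior (1) satisfies*
$$\Pi\Big(|E(G)\setminus E_0|\ge c\,\frac s\lambda\log\frac s\lambda\ \Big|\ Y\Big)\to1,\qquad \Pr\Big(|\widehat E\setminus E_0|\ge c\,\frac s\lambda\log\frac s\lambda\Big)\to1.$$

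*Proof.* Use the construction with
$$k=\Big\lfloor\frac1{2C_*}\,\frac s\lambda\log\frac s\lambda\Big\rfloor. \tag{14}$$
For large $s/\lambda$, we have $s/\lambda\le k\le p$. Hence $\lambda\ge\log k$, and (4) gives $s_0\le s$. Moreover, $s/(k\lambda)$ can be made as small as we wish by increasing $C$.

By Lemma 3.5(b), the normalising constant is at least $|\mathcal O|e^{-Cs-8k\lambda}\mathcal S(G_0)$. By (8), $(a+b)/2\ge f(\sigma)/4+a/4$. Summing Lemma 3.5(a) over graphs therefore gives, for every $\sigma$ and $b_0\ge0$,
$$\sum_{G\sqsubset\sigma:\ b\ge b_0}\mathcal S(G)\le\mathcal S(G_0)\exp\{Cs-\lambda f(\sigma)/4-cnb_0\}.$$
Lemma 3.4 yields
$$\Pi(\mathcal B\mid Y)\le e^{Cs-2k\lambda}\to0,\qquad\Pi(b\ge k/10\mid Y)\le e^{Cs+10k\lambda-cnk}\to0.$$

Outside these two events, at least $3k/4$ marked pairs are strong, and $G$ omits fewer than $k/10$ of them. So $G$ contains at least $0.65k$ marked pairs.

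Let a fraction $x$ of the marked pairs belong to $\widehat E$. Taking posterior expectations gives $x+(1-x)/2\ge0.65-o(1)$. Thus $x\ge0.3-o(1)$. ∎

The same example applies under continuous shrinkage.

**Theorem 3.10.** *Let $p/n$ converge to a positive finite limit, and let $(\log n)^C\le s=o(n/\log n)$, with $C$ large enough. Use the Gaussian horseshoe model of Section 2.2, with any threshold $0\le\zeta_n\le\rho_*/4$. There are truths in $\mathcal M(s)$, with constants $(\Delta_*,2,\rho_*)$, for which*
$$\Pr\Big(|\widehat E\setminus E_0|\ge c\,\frac{s\log s}{\log n}\Big)\to1,\qquad \Pi\Big(\|L-L_0\|_F^2\ge c\,\frac{s\log s}{\log n}\ \Big|\ Y\Big)\to1.$$
*Here $L_0$ is the Cholesky factor of $G_0$. This DAG is alone in its equivalence class, and all its edge weights are $\pm\theta$.*

*Proof.* Take $\lambda$ from (11) and $k$ from (14). Then $s_0\le s$ and $k\asymp s\log s/\log n$. The ratio $s\log\log n/(k\lambda)$ can be made as small as we wish by increasing $C$.

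On $\mathcal E$, Lemma 3.7 gives $\sum_\sigma M_\sigma\ge|\mathcal O|\,\Phi\, e^{-Cs-8k\lambda}$. Its first upper bound and Lemma 3.4 then give
$$\mathbb E_0[1_{\mathcal E}\Pi(\mathcal B\mid Y)]\le e^{C's\log\log n-2k\lambda}\to0.$$
Since $h\le C'\log n$, its second upper bound gives
$$\mathbb E_0\Big[1_{\mathcal E}\frac{\sum_\sigma M'_\sigma}{\sum_\sigma M_\sigma}\Big]\le(C'h)^{kh}e^{9k\lambda-ck\log^2n}\to0.$$

So, with posterior probability tending to one, at least $3k/4$ marked pairs are strong, and fewer than $k/10$ vertices of $A$ have a coefficient error above $12t$. Marked pairs are disjoint. Hence at least $0.65k$ of them carry a coefficient of magnitude at least $\rho_*/2-12t>\rho_*/4$.

The corresponding entries of $L_0$ vanish, which proves the second claim. The last step of Theorem 3.9 proves the first. ∎

**Remark 3.11.** The examples can be made fully faithful. For fixed $n$, the law of $Y$ is continuous in the edge weights in total variation. Unfaithful weights form a null set (Spirtes et al., 2000), and Lemma 3.3 establishes (B2) with slack. A sufficiently small perturbation, depending on $n$, therefore preserves the lower bounds of Theorems 3.9 and 3.10.

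**Corollary 3.12.** *Theorem 3.10 also holds when the data and the likelihood are multivariate Student-$t$ with known $\nu_n$ degrees of freedom, provided $\nu_n\to\infty$ sufficiently fast.*

*Proof.* Fix $n$ and $p$. The total variation distance between the Student and Gaussian sample laws does not depend on $\Omega$, and it vanishes as $\nu\to\infty$. So the joint laws of parameter and data converge. The posteriors then converge in total variation, in probability under the Gaussian prior predictive law. By absolute continuity, they also converge under the Gaussian truth. Choose $\nu_n$ so that these errors, and the distance between the two true sample laws, tend to zero. ∎

These examples satisfy assumptions (A1)–(A7) of NAS. Thus the Cholesky-factor part of their Theorem 3.4 does not hold as stated. Neither does the conclusion of their Theorem 3.5 when edges are selected by the magnitude rule above.

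## 4 A Finite-Sample Example

The constants in our construction are very large, but the failure of exact recovery already appears in small graphs. Let $G_0$ consist of a collider followed by a path,
$$z\to x_1\leftarrow z',\qquad x_1\to x_2\to\cdots\to x_m.$$
It is alone in its equivalence class, and it admits two orderings of these vertices.

Now add the false edge $z-z'$. The collider-free orientations of this skeleton are all equivalent, and their model contains that of $G_0$. They admit at least $2^m$ orderings. To see this, list the $x_i$ so that every initial segment is an interval, and then list $z,z'$ in either order.

Consequently, with BIC and $\Delta\ge2$,
$$\Pi(G_0\mid Y)\le2^{1-m}e^{\lambda}$$
almost surely, whatever the edge weights. Take $q=1/p$ and $(n,p)=(210,150)$, the dimensions of the application in NAS. A path with $m=20$ leaves the true DAG with posterior probability below $0.005$.

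## 5 Discussion

### 5.1 Methodological implications

Under (B1)–(B3), with the class constants of Theorem 3.9, uniform exact recovery by (1) requires an edge price of order at least $s$, and that order suffices. For example, take $s=p=o(n)$ and $q=p^{-20}$. The required sample size is then $e^{\Theta(p)}$, against $O(\log p)$ for partial-correlation tests. When $\lambda=O(\log s)$, the number of false edges can be proportional to $s$.

These statements concern the exact posterior, so better mixing cannot remove the errors. They give an asymptotic reason to correct the ordering bias.

### 5.2 Limitations

For the horseshoe we prove only the lower bound, and we do not treat latent scale mixtures with fixed degrees of freedom. Our results do not contradict operator-norm contraction of $\Omega$, because $G^*$ represents the true distribution exactly. For (1), edge prices below $20\log p$ are covered only by the example of Section 4.

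### 5.3 Future directions

The valves use exact or nearly exact cancellation along paths of length three. It would be useful to know whether the factor $\log(s/\lambda)$ persists for randomly drawn weights. It is also open whether Lemma 3.1 holds with a bound on the in-degree alone.
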